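# Optimal message scheduling for Gaussian models with a Wishart precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Message passing finds the mean of a Gaussian Markov graph by solving a linear system. Asynchronous updates are widely used to speed this up, which raises two questions: which schedule is best, and how much can it gain over the conjugate gradient (CG) solver? We answer both when the precision matrix is a $p\times p$ standard Wishart matrix with aspect ratio tending to $c\in(0,1)$ and the potential vector is deterministic. We consider all methods that access the matrix through $o(p)$ rounds of broadcasts. In each round, selected nodes send one number each and every node receives the weighted sum. Computation between rounds is unrestricted. For synchronous schedules, schedules fixed in advance and adaptive schedules, we determine the work needed to reach a given accuracy as $p\to\infty$, to within two sweeps. A cyclic order is optimal among fixed schedules, and selecting the largest residuals is optimal among adaptive ones. The three optimal rates are explicit, and their ratio tends to $1:2:6$ as $c\to1$, the first being the rate of CG. The bound for fixed schedules also applies to sufficiently regularized Gaussian belief propagation run for a bounded number of rounds.

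**Keywords** Belief propagation · Message scheduling · Gaussian distributions · Conjugate gradient · Convergence

## 1 Introduction

The mean of a Gaussian distribution with precision matrix $S$ and potential vector $b$ solves $S\mu=b$. Gaussian belief propagation (GaBP) approaches this system by exchanging messages between the nodes of a graph. Kamper et al. (2018) added a penalty at each node and proved that the resulting algorithm, sGaBP, converges once the penalty is large enough. On matrices from random regression designs, they found tuned synchronous sGaBP to be about as fast as the conjugate gradient (CG) solver. They suggested asynchronous updates as a route to further acceleration and identified the choice of schedule as an obstacle.

Tuning one algorithm cannot reveal how much a schedule is worth, since another update rule might use it better. We therefore optimize over the schedule and the update rule together. We take $S$ to be a standard Wishart matrix, which is the matrix of those experiments before standardization and rescaling, and we take $b$ to be deterministic. A method may use $o(p)$ rounds of broadcasts and any computation in between. Work is measured in sweeps, one sweep being $p$ broadcasts by individual nodes.

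Our main result is that, as $p\to\infty$, reducing the relative squared error to $\eta$ takes $\log(1/\eta)/\gamma$ sweeps, up to an additive error of two. The rate $\gamma$ depends only on the aspect ratio $c$ and on the type of schedule.

1. For synchronous schedules it is the rate of CG.
2. For schedules fixed in advance it is strictly larger, by a factor below two. A cyclic order attains it.
3. For adaptive schedules it is strictly larger again, by a further factor below three. Updating the largest residuals attains it.

In the last two cases the rate is attained in the limit of small blocks. The factors two and three are both approached as $c\to1$, when the system becomes ill-conditioned. The first statement follows from known ideas and serves as the baseline. The other two are, to our knowledge, new.

## 2 Literature review

GaBP gives exact means when it converges (Weiss and Freeman 2001), and walk-summability ensures convergence (Malioutov et al. 2006). Node regularization extends convergence to all positive definite matrices (Kamper et al. 2018, 2020).

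Known results on scheduling mostly concern particular algorithms. Gauss–Seidel is twice as fast as Jacobi for consistently ordered matrices (Young 1954), and a similar factor appears in serial decoding (Sharon et al. 2007). Residual belief propagation (Elidan et al. 2006) and swept approximate message passing (Manoel et al. 2015) perform well empirically. Worst-case upper bounds are available for greedy coordinate descent (Nutini et al. 2015) and for accelerated randomized coordinate descent (Lee and Sidford 2013). These results do not determine the best rate over all schedules and update rules.

More is known about synchronous methods. Deift and Trogdon (2021) showed that on Wishart systems the squared error of CG contracts by the factor $c$ in each iteration. Celentano et al. (2020) proved that approximate message passing is optimal among first-order methods in several estimation problems. Braverman et al. (2020) and Dereziński et al. (2026) proved lower bounds on the number of matrix–vector products needed for linear systems. From Braverman et al. we take the observation that a Schur complement of a Wishart matrix remains Wishart after adaptive products. These bounds charge the same for a sparse product as for a dense one, so they do not measure the effect of a schedule.

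Our analysis leads to a sampling problem from control theory. Åström and Bernhardsson (2002) found that threshold sampling of Brownian motion is three times as efficient as periodic sampling, which is the origin of our factor three. The rearrangement argument in Lemma 3 adapts an idea of Hajek et al. (2008) and Lipsa and Martins (2011). Our contribution is to reduce scheduling to such a problem, for methods that may coordinate all nodes, and to derive matching bounds.

## 3 Message update rules

Throughout, $S=X'X/n$, where $X:n\times p$ has independent standard normal entries and $p/n\to c\in(0,1)$. The vector $b$ is deterministic and scaled so that $\|b\|^2=p$. We put $\mu=S^{-1}b$ and $h=(1-c)/c$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability as $p\to\infty$.

A *broadcast method* runs for $T$ rounds. In round $t$ it selects a set of nodes $A_t$ and a vector $u_t$ that vanishes outside $A_t$, and it observes $Su_t$. Thus node $i\in A_t$ sends $u_t(i)$, and node $j$ receives $\sum_iS_{ji}u_t(i)$. The selections and the final output $\hat\mu$ may be any measurable functions of $b$, the earlier observations and an independent random seed.

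The *work* of the method is $\sum_t|A_t|/p$. One unit, called a sweep, corresponds to $p^2$ multiplications, as does one CG iteration. We distinguish three types of schedule.

- **Synchronous:** every $A_t$ contains all nodes.
- **Fixed:** the sets $A_t$ are chosen, possibly at random, before any observation is made.
- **Adaptive:** there is no restriction.

We assume $T=o(p)$. Some such assumption is necessary, because $p$ rounds with one node each reveal all of $S$ in one sweep.

The error of a vector $x$ is

$$\mathcal E(x)=\frac{(x-\mu)'S(x-\mu)}{\mu'S\mu}.$$

This is the Kullback–Leibler distance between $N(x,S^{-1})$ and $N(\mu,S^{-1})$, relative to its value at $x=0$.

## 4 High-level approach

Let $\mathcal U_t$ be the span of $u_1,\dots,u_t$, and let $P_t$ be the orthogonal projection onto $\mathcal U_t^\perp$. Define

$$x_t=\underset{x\in\mathcal U_t}{\operatorname{argmin}}\ \big(\tfrac12x'Sx-b'x\big),\qquad r_t=b-Sx_t,\qquad R_t=\|r_t\|^2/p. \tag{1}$$

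These quantities can be computed from the observations. The residual $r_t$ has an exact description that holds for every method.

**Lemma 1** *The run of a broadcast method with $T=o(p)$ can be realized on a space with a filtration $(\mathcal F_\sigma)$, a standard $(\mathcal F_\sigma)$-Brownian motion $M$ in $\mathbb R^p$ started at $b$, and stopping times $0=\sigma_0\le\dots\le\sigma_T$, with the following properties. The seed is $\mathcal F_0$-measurable, $A_t$ and $u_t$ are $\mathcal F_{\sigma_{t-1}}$-measurable, and*

$$r_t=P_tM(\sigma_t). \tag{2}$$

*Uniformly in $t$ and in $\sigma\in[\sigma_{t-1},\sigma_t]$,*

$$\|P_tM(\sigma)\|^2/p=1-h\sigma_t-(\sigma_t-\sigma)+o(1). \tag{3}$$

*In particular, $R_t=1-h\sigma_t+o(1)$.*

**Lemma 2** *For such a method, $\mathcal E(x_T)=(1+o(1))R_T$, and every output satisfies $\mathcal E(\hat\mu)\ge cR_T-o(1)$.*

Solving the system therefore amounts to tracking $p$ independent Brownian motions up to time $1/h$. The mean squared tracking error at time $\sigma$ must stay below $1-h\sigma$, and each node pays for every report of its position.

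This gives an informal explanation of the ratio $1:2:6$. Removing a squared residual lowers $\|r\|^2$ by the fraction $1-c$ of its size, and the rest returns as noise spread over all nodes. A synchronous update removes squared residuals of average size. For $c$ near one, a cyclic update removes the oldest ones, which have twice the average variance. A greedy update leaves a triangular distribution of residuals, whose squared endpoint is six times its variance.

## 5 Scheduled residual updates

The optimal rates are attained by the following method.

**Algorithm 1** Scheduled residual updates.

1. Provide $S$, $b$, a number of blocks $m$ and a number of sweeps $k$.
2. Broadcast $u_1=b$ and compute $x_1,r_1$ from (1).
3. For $t=2,\dots,1+(k-1)m$:
   - (a) Select $A_t$ by one of two rules.
     - *Cyclic:* take the next block of a fixed partition into $m$ blocks whose sizes differ by at most one.
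     - *Greedy:* take the $\lfloor p/m\rfloor$ nodes with the largest values of $|r_{t-1}(j)|$.
   - (b) Broadcast $u_t=r_{t-1}1_{A_t}$, the residual restricted to $A_t$.
   - (c) Compute $x_t,r_t$ from (1).
4. Return the last $x_t$.

The work is at most $k$. Step 3(c) costs $O(tp)$ operations if an $S$-orthogonal basis of $\mathcal U_t$ is stored together with its image under $S$. For fixed $k$ and $m$ this is negligible.

With $m=1$ the algorithm is CG. For larger $m$ it is an instance of flexible CG (Notay 2000) and is related to gradient pursuit (Blumensath and Davies 2008). What we add is its rate and its optimality.

## 6 Convergence analysis

All proofs are given in Appendix 1.

### 6.1 The three rates

Define

$$D(y)=e^{-y^2/2}\int_0^ye^{u^2/2}\,du,\qquad F(y)=2\int_0^yD(u)\,du.$$

The ratio $F(a)/a^2$ decreases strictly from $1$ to $0$ on $(0,\infty)$. Hence there is a unique $a>0$ with $F(a)=ca^2$. The three rates are the positive numbers given by

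$$\gamma_{\rm syn}=\log\frac1c,\qquad \frac{e^{\gamma_{\rm fix}}-1}{\gamma_{\rm fix}}=\frac1c,\qquad \gamma_{\rm ad}=F(a). \tag{4}$$

### 6.2 Lower bounds

**Theorem 1** *Fix $W>0$. In the setting of Sect. 3, consider any sequence of broadcast methods with $o(p)$ rounds and work at most $W$. Then*

$$\mathcal E(\hat\mu)\ge e^{-\gamma(W+2)}-o(1),$$

*where $\gamma$ is $\gamma_{\rm syn}$, $\gamma_{\rm fix}$ or $\gamma_{\rm ad}$ according as the schedules are synchronous, fixed or adaptive.*

The adaptive case is the hardest. A method can revise its estimate at a silent node by reweighting old broadcasts, and the silence itself carries information. The proof shows that neither effect improves the rate.

### 6.3 Attaining the bounds

**Theorem 2** *In the setting of Sect. 3, run Algorithm 1 with $k$ and $m$ fixed as $p\to\infty$.*

1. *If $m=1$, the error tends in probability to $e^{-\gamma_{\rm syn}k}$.*
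2. *Let $0<\gamma'<\gamma_{\rm fix}$. For all sufficiently large $m$ and every $k$, the cyclic rule gives error at most $e^{-\gamma'(k-1)}+o(1)$.*
3. *Let $0<\gamma'<\gamma_{\rm ad}$. For all sufficiently large $m$ and every $k$, the greedy rule gives error at most $e^{-\gamma'(k-1)}+o(1)$.*
4. *Statement 2 remains true when the minimization in (1) is replaced by*

$$x_t=x_{t-1}+u_t+\frac cm\,(x_{t-1}-x_{t-1-m}),\qquad x_t=0\ \text{ for }t\le0. \tag{5}$$

Statement 1 is due to Deift and Trogdon (2021). Statement 4 matters for distributed use. The vector $Sx_t$ obeys the same recursion with $Su_t$ in place of $u_t$, so each node needs only its own history and no global inner products.

Together, the two theorems give our main result.

**Corollary 1** *Fix $\eta\in(0,1)$ and one of the three types of schedule, with rate $\gamma$. In the setting of Sect. 3, some method of that type reaches error $\eta$ with probability tending to one, using work at most $\log(1/\eta)/\gamma+2$. If $W<\log(1/\eta)/\gamma-2$, every method of that type with $o(p)$ rounds and work at most $W$ fails with probability tending to one.*

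For the first assertion, take $k=\lfloor\log(1/\eta)/\gamma\rfloor+2$ and $\gamma'$ close to $\gamma$. The second is Theorem 1.

### 6.4 Regularized Gaussian belief propagation

sGaBP sends a different message along each edge, so it is not literally a broadcast method. Under a fixed block schedule it is asymptotically equivalent to one.

Start with all messages $Q_{ij},V_{ij}$ and all posterior means $\hat\mu_i$ equal to zero. In round $t$, each node $i\in A_t$ uses the messages from the end of round $t-1$ to compute, in this order,

$$d_i=\lambda+S_{ii}+\sum_{j\ne i}Q_{ji},\qquad \hat\mu_i\leftarrow\frac{\lambda\hat\mu_i+b_i+\sum_{j\ne i}V_{ji}}{d_i},$$

$$Q_{ij}\leftarrow\frac{-S_{ij}^2}{d_i-Q_{ji}},\qquad V_{ij}\leftarrow\frac{-S_{ij}(d_i\hat\mu_i-V_{ji})}{d_i-Q_{ji}}. \tag{6}$$

When every $A_t$ contains all nodes, these are the synchronous updates of Kamper et al. (2018).

**Theorem 3** *In the setting of Sect. 3, fix $\lambda>2\sqrt c-1$. Run (6) for a bounded number of rounds, with a deterministic schedule of work at most $W$. Then $\mathcal E(\hat\mu)\ge e^{-\gamma_{\rm fix}(W+2)}-o(1)$.*

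The condition on $\lambda$ is the large-$p$ form of the condition that Kamper et al. give for convergence of the precisions.

## 7 Comparison with the conjugate gradient solver

**Theorem 4** *For every $c\in(0,1)$,*

$$\gamma_{\rm syn}<\gamma_{\rm fix}<2\gamma_{\rm syn},\qquad \gamma_{\rm fix}<\gamma_{\rm ad}<3\gamma_{\rm fix}.$$

*As $c\to1$, the three rates are asymptotic to $1-c$, $2(1-c)$ and $6(1-c)$.*

The following rounded values come from (4).

| $c$ | $\gamma_{\rm syn}$ (CG) | $\gamma_{\rm fix}$ | $\gamma_{\rm ad}$ |
|---|---|---|---|
| 0.25 | 1.39 | 2.34 | 3.96 |
| 0.5 | 0.69 | 1.26 | 2.69 |
| 0.9 | 0.105 | 0.207 | 0.588 |

Asynchronous updates thus have a better rate than CG at every aspect ratio. On the other hand, within the scope of Theorem 3, no choice of regularization and schedule gives sGaBP twice the rate of CG.

## 8 Concluding remarks and further research

We determined the optimal convergence rates of broadcast methods on Wishart systems and showed that the two classical schedules, cyclic and greedy, are optimal in their classes.

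The results concern means, hold as $p\to\infty$ at fixed work, and measure broadcasts rather than running time. Lemma 1 relies on a Gaussian design with identity covariance and on $b$ being independent of $S$. Correlated designs, ridge terms and potentials of the form $X'y$ remain open. Theorem 3 does not cover edge messages under adaptive or node-by-node schedules. It would also be useful to know whether the factor six persists on sparse graphs of large degree, where it would quantify the advantage of residual belief propagation.

## Appendix 1: Proofs

### Preliminaries

We have $D'=1-yD$ and $D(y)/y=\int_0^1e^{-y^2(1-u^2)/2}\,du$. The latter decreases strictly from $1$ to $0$ on $(0,\infty)$, and therefore so does

$$\frac{F(a)}{a^2}=2\int_0^1u\,\frac{D(au)}{au}\,du.$$

It follows that $\gamma_{\rm ad}$ is a continuous decreasing function of $c$ that tends to $0$ as $c\to1$.

The expression $f'+yf-1$ equals $-2y^2/(1+y^2)^2$ for $f=y/(1+y^2)$, and it equals $2y^4/(3+y^2)^2$ for $f=3y/(3+y^2)$. Multiplying by $e^{y^2/2}$ and integrating gives

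$$\frac y{1+y^2}<D(y)<\frac{3y}{3+y^2}\qquad(y>0). \tag{7}$$

We will use the diffusion $dY=\frac12Y\,ds+dB$, where $B$ is a standard Brownian motion. Its generator $\mathcal Af=\frac12f''+\frac y2f'$ satisfies

$$\mathcal AF=1,\qquad \mathcal A\,y^2=1+y^2. \tag{8}$$

We also use the following facts (Muirhead 1982, Theorems 3.2.10 and 3.2.12). Let $Z$ be standard Wishart of dimension $q$ with $\nu\ge q$ degrees of freedom. Let $v$ be a fixed unit vector and put $P=I-vv'$.

- The variable $\chi^2=v'Zv$ is chi-squared with $\nu$ degrees of freedom. Given $\chi$, the vector $PZv$ is $N(0,\chi^2P)$.
- The matrix $Z-Zvv'Z/\chi^2$ is standard Wishart on $v^\perp$ with $\nu-1$ degrees of freedom, and it is independent of $Zv$.
- The variable $1/(v'Z^{-1}v)$ is chi-squared with $\nu-q+1$ degrees of freedom.

### Proof of Lemma 1

Let the columns of $U$ be a basis of $\mathcal U_t$. Put $\Sigma_t=S-SU(U'SU)^{-1}U'S$ and $\Sigma_0=S$. Then $\Sigma_t$ vanishes on $\mathcal U_t$, the matrix $S-\Sigma_t$ is known after round $t$, and $r_t=\Sigma_t\mu$.

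We claim that, given the run up to round $t$, the matrix $n\Sigma_t$ is standard Wishart on $\mathcal U_t^\perp$ with $n-\dim\mathcal U_t$ degrees of freedom.

If $u_t\in\mathcal U_{t-1}$, round $t$ reveals nothing, and we set $\alpha_t=s_t=0$. Otherwise let $v_t$ be a unit vector parallel to $P_{t-1}u_t$, signed so that $\alpha_t=v_t'r_{t-1}\ge0$. Observing $Su_t$ is then equivalent to observing $\Sigma_{t-1}v_t$, and

$$\Sigma_t=\Sigma_{t-1}-\frac{\Sigma_{t-1}v_tv_t'\Sigma_{t-1}}{v_t'\Sigma_{t-1}v_t}. \tag{9}$$

The Wishart facts give the claim by induction. They also show that the observation has the conditional law of

$$n\Sigma_{t-1}v_t=\chi_t^2v_t-\chi_tP_tg_t,$$

where $\chi_t^2$ is chi-squared with $n-\dim\mathcal U_{t-1}$ degrees of freedom and $g_t\sim N(0,I_p)$ is independent of it. Applying (9) to $\mu$ gives

$$r_t=r_{t-1}-\alpha_tv_t+s_tP_tg_t=P_t(r_{t-1}+s_tg_t),\qquad s_t=\alpha_t/\chi_t. \tag{10}$$

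We now generate the run from a Brownian motion $M$. Let $\mathcal F_0$ contain the seed, independent uniform variables that generate the $\chi_t$, and spare independent Gaussian vectors, all independent of $M$. Put $\sigma_t=\sigma_{t-1}+s_t^2$. Take $g_t=(M(\sigma_t)-M(\sigma_{t-1}))/s_t$ if $s_t>0$, and take a spare vector otherwise. Since $s_t$ is $\mathcal F_{\sigma_{t-1}}$-measurable, the strong Markov property shows that the run has the correct law. Equation (2) follows from (10), because $P_tP_{t-1}=P_t$.

It remains to prove (3). Let $P(\sigma)=P_t$ on $(\sigma_{t-1},\sigma_t]$, and let $P(\sigma)=P_T$ after $\sigma_T$. Replacing $P_{t-1}$ by $P_t$ at time $\sigma_{t-1}$ lowers $\|PM\|^2$ by $\alpha_t^2$. For $\sigma\in[\sigma_{t-1},\sigma_t]$, Itô's formula therefore gives

$$\frac{\|P_tM(\sigma)\|^2}p=1-\sum_{l\le t}\frac{\alpha_l^2}p+\int_0^\sigma\frac{\operatorname{tr}P(u)}p\,du+\frac2p\int_0^\sigma(PM)'\,dM.$$

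On a bounded time interval the last term has expected quadratic variation $O(1/p)$, so it is uniformly $o(1)$ by Doob's inequality. Since $T=o(p)$, we have $\operatorname{tr}P/p\to1$ uniformly. Chi-squared tail bounds give $\max_l|\chi_l^2/p-1/c|=o(1)$. For $\sigma\le2/h$, the right side is thus

$$1-(1/c+o(1))\,\sigma_t+\sigma+o(1).$$

The left side is nonnegative and $\sigma_t\ge\sigma$. Taking $\sigma=\min(\sigma_T,2/h)$ shows that $\sigma_T\le1/h+o(1)$. As $1/c=1+h$, (3) follows. □

### Proof of Lemma 2

We have $(x_t-\mu)'S(x_t-\mu)=r_t'S^{-1}r_t$ and $r_t\in\mathcal U_t^\perp$. The compression of $S^{-1}$ to $\mathcal U_t^\perp$ is the inverse of $\Sigma_t$ on that space. Given the run, the quadratic form is therefore $n\|r_t\|^2$ divided by a chi-squared variable with $n-p+1$ degrees of freedom. Using this at $t=T$ and at $t=0$ proves the first assertion.

Putting $\sigma=\sigma_{t-1}$ in (3) gives $R_t\ge(R_{t-1}-R_t)/h-o(1)$, that is,

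$$R_t\ge cR_{t-1}-o(1). \tag{11}$$

Extend the method by one round with $u_{T+1}=\hat\mu$. Since $x_{T+1}$ minimizes $\mathcal E$ over $\mathcal U_{T+1}$, we obtain $\mathcal E(\hat\mu)\ge\mathcal E(x_{T+1})\ge cR_T-o(1)$. □

### Proof of Theorem 1

Theorem 4, whose proof uses only the preliminaries, gives $c\ge e^{-\gamma}$ for each of the three rates. By Lemma 2 it suffices to prove

$$R_T\ge e^{-\gamma(W+1)}-o(1). \tag{12}$$

For synchronous schedules, (12) follows from (11) and $T\le W$.

**Fixed schedules.** For $w\ge0$, let $t(w)$ be the last round by which the accumulated work is at most $w$. Put $t(w)=0$ for $w<0$, and write $R(w)=R_{t(w)}$.

Fix $m\ge2$ and $w\in[0,W]$, and put $t_i=t(w-i/m)$. The rounds $t_i+2,\dots,t_0$ have total work at most $i/m$, so at least $(m-i)p/m$ nodes are silent in all of them. Working downwards from $i=m-1$, choose disjoint sets $J_1,\dots,J_{m-1}$ of size $\lfloor p/m\rfloor$ such that $J_i$ is silent in those rounds. These sets are $\mathcal F_0$-measurable.

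On $J_i$, each vector of $\mathcal U_{t_0}$ agrees with a vector of $\mathcal U_{\min(t_i+1,T)}$. That space is $\mathcal F_{\sigma_{t_i}}$-measurable. Restrict it and $M(\sigma_{t_i})$ to $J_i$, and let $\Pi_i$ project onto the orthogonal complement of these restrictions within $\mathbb R^{J_i}$. By (2),

$$\|r_{t_0}1_{J_i}\|\ge\big\|\Pi_i\big(M(\sigma_{t_0})-M(\sigma_{t_i})\big)\big\|.$$

By the strong Markov property, $u\mapsto\Pi_i(M(\sigma_{t_i}+u)-M(\sigma_{t_i}))$ is a Brownian motion of dimension $p/m-o(p)$. Its squared norm divided by $p$ tends to $u/m$, uniformly on bounded intervals. Summing over $i$ gives

$$R(w)\ge\frac1m\sum_{i=0}^{m-1}(\sigma_{t_0}-\sigma_{t_i})-o(1).$$

Substituting $\sigma_t=(1-R_t)/h+o(1)$, we obtain

$$R(w)\ge\frac cm\sum_{i=0}^{m-1}R(w-i/m)-o(1). \tag{13}$$

Let $\gamma_m>0$ solve $\frac cm\sum_{i=0}^{m-1}e^{\gamma_mi/m}=1$. For $-1<w<0$ we have $R(w)=1\ge e^{-\gamma_m(w+1)}$. Move the term $i=0$ in (13) to the left side and use induction along the finitely many points of $W-\mathbb Z/m$ in $[0,W]$. This gives $R_T=R(W)\ge e^{-\gamma_m(W+1)}-o(1)$. Finally, $\gamma_m\to\gamma_{\rm fix}$ as $m\to\infty$.

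**Adaptive schedules.** Write $\gamma=\gamma_{\rm ad}$ and fix $L>\gamma(W+1)$. We show that

$$\Pr\{\sigma_T>(1-e^{-L})/h\}\to0. \tag{14}$$

By Lemma 1 this gives $R_T\ge e^{-L}-o(1)$, and hence (12).

*Step 1: a potential for one node.* Put

$$\beta=a/D(a),\qquad \Lambda=\beta F(a)-a^2,\qquad \theta_0=a^2+1-\beta.$$

Define $H(y)=(a^2-y^2)_+$ and

$$G(y)=\begin{cases}\Lambda-\beta F(y)+y^2,&|y|\le a,\\0,&|y|>a.\end{cases}$$

On $(0,a)$ we have $G'(y)=2y(1-\beta D(y)/y)<0$, and $G(a)=G'(a)=0$. So $G$ is nonnegative, even, nonincreasing in $|y|$ and continuously differentiable, with $G(0)=\Lambda>0$. By (7), $\theta_0>0$. Since $F(a)=\gamma=ca^2$,

$$a^2-h-\theta_0=\beta-1/c=\Lambda/\gamma. \tag{15}$$

By (8), $\mathcal AG+H$ equals $\theta_0$ for $|y|<a$ and $0$ for $|y|>a$. The derivative $G'$ is Lipschitz, so Itô's formula applies and gives

$$E_yG(Y_\Delta)+\int_0^\Delta E_yH(Y_s)\,ds\le G(y)+\theta_0\Delta.$$

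Fix a small $\epsilon>0$ and put $\theta=\theta_0+\epsilon$. Since $H$ is continuous with compact support, $E_yH(Y_s)\to H(y)$ uniformly in $y$ as $s\to0$. We can therefore fix an integer $K$ such that $\Delta=L/K$ satisfies

$$E_yG(Y_\Delta)+\Delta(H(y)-\theta)\le G(y)\quad\text{for all }y.$$

Set $e_k=e^{-k\Delta}/h$ and $\tau_k=1/h-e_k$. Let $G_k(x)=G(x/\sqrt{e_k})$ and $H_k(x)=H(x/\sqrt{e_k})$, and let $\phi_k$ be the $N(0,e_k-e_{k+1})$ density. Started at $y$, the variable $Y_\Delta$ has law $N(e^{\Delta/2}y,e^\Delta-1)$. The last inequality thus becomes

$$\phi_k*G_{k+1}+\Delta(H_k-\theta)\le G_k. \tag{16}$$

*Step 2: estimates that move during silence.* A *plan* is a real sequence $\xi=(\xi_k)$, thought of as the future estimates of one node's position. Define $G_K^\xi=0$ and

$$G_k^\xi(x)=\Big(\phi_k*G_{k+1}^\xi(x)+\Delta\big(H_k(x-\xi_k)-\theta\big)\Big)_+. \tag{17}$$

The function $G_k^\xi$ is continuous and integrable, and it depends only on $\xi_k,\dots,\xi_{K-1}$.

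**Lemma 3** *For every plan $\xi$ and every $k$, we have $0\le G_k^\xi\le\Lambda$.*

*Proof* For a set $E\subset\mathbb R$ of finite measure, let $E^*$ be the centred interval of the same measure. We prove by backward induction that

$$\int_EG_k^\xi\le\int_{E^*}G_k\quad\text{for all such }E. \tag{18}$$

This is clear for $k=K$. Suppose it holds for $k+1$, and let $f^*$ be the symmetric decreasing rearrangement of $f=G_{k+1}^\xi$. Then $\int_{-x}^xf^*\le\int_{-x}^xG_{k+1}$ for all $x>0$.

Riesz's inequality states that, for nonnegative integrable functions, $\int f_1\,(f_2*f_3)$ does not decrease when all three are replaced by their symmetric decreasing rearrangements (Lieb and Loss 2001, Theorem 3.7). Hence

$$\int_E\phi_k*f\le\int f^*\,(\phi_k*1_{E^*})\le\int G_{k+1}\,(\phi_k*1_{E^*})=\int_{E^*}\phi_k*G_{k+1}.$$

The second inequality holds because $\phi_k*1_{E^*}$ is symmetric decreasing, and so is a mixture of indicators of centred intervals. We also have $\int_EH_k(\cdot-\xi_k)\le\int_{E^*}H_k$.

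Apply both bounds to $E_+=E\cap\{G_k^\xi>0\}$ and use (16). This gives $\int_EG_k^\xi\le\int_{E_+^*}G_k\le\int_{E^*}G_k$, which is (18). Shrinking $E$ to a point proves the lemma. □

*Step 3: a successful method follows good plans.* Write $M_k=M(\tau_k)$. Let $\mathcal V_k$ be the span of the $u_t$ with $\sigma_{t-1}\le\tau_k$. For $k\ge1$, let $B_k$ be the union of the $A_t$ with $\tau_{k-1}<\sigma_{t-1}\le\tau_k$. Both are $\mathcal F_{\tau_k}$-measurable, and $\sum_k|B_k|\le Wp$. Let $l(j,k)$ be the largest $l\in\{1,\dots,k\}$ with $j\in B_l$, or $0$ if there is none.

Suppose that $\sigma_T>\tau_K$, which is the event in (14). For each $k<K$ there is a round $t$ with $\sigma_{t-1}\le\tau_k<\sigma_t$, and then $\mathcal V_k=\mathcal U_t$. By (3), some $w_k\in\mathcal V_k$ satisfies $\|M_k-w_k\|^2/p\le he_k+o(1)$. Therefore

$$\frac1p\sum_jH_k\big(M_k(j)-w_k(j)\big)\ge a^2-h-o(1).$$

Let $[x]$ denote the point of $\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$ nearest to $x$, with ties rounded up. We apply this to vectors coordinatewise. Suppose that $|M_k(j)|\le1/\epsilon-a\sqrt{e_0}$ and that the $j$th term above is nonzero. Then rounding moves $w_k(j)$ by at most $\epsilon$.

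With probability tending to one, $\|M_k\|^2/p\le2+1/h$, so only a fraction $O(\epsilon^2)$ of the nodes violate the condition on $M_k(j)$. Each $H_k$ is bounded by $a^2$ and has Lipschitz constant at most $2a/\sqrt{e_K}$. It follows that

$$\frac1p\sum_jH_k\big(M_k(j)-[w_k(j)]\big)\ge a^2-h-C\epsilon-o(1), \tag{19}$$

where $C$ depends only on $c$ and $L$.

Expand $w_k$ as a combination of the vectors $u_t$ that span $\mathcal V_k$. For $l\le k$, let $w_{lk}\in\mathcal V_l$ collect the terms with $\sigma_{t-1}\le\tau_l$. The supports of the $u_t$ imply that

$$w_k(j)=w_{l(j,k),k}(j). \tag{20}$$

*Step 4: there are few systems of plans.* The vectors $w_{lk}$ depend on the future of the process. We remove this dependence by a union bound.

If the rounding has $q$ thresholds, the value of $[w]$ for $w\in\mathcal V_l$ is determined by $pq$ half-spaces in a space of dimension at most $T$. The number of possible values is thus at most

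$$N=\sum_{i\le T}\binom{pq}i=e^{o(p)}.$$

List them lexicographically as $\omega_{l,1},\dots,\omega_{l,N}$, repeating the last if necessary. This list is $\mathcal F_{\tau_l}$-measurable.

Fix a deterministic array $I=(I_{li})_{0\le l\le i<K}$ with entries in $\{1,\dots,N\}$. At step $k<K$, give node $j$ the plan

$$\xi^{j,k}_i=\omega_{l,I_{li}}(j)\quad(k\le i<K),\qquad l=l(j,k).$$

This plan is $\mathcal F_{\tau_k}$-measurable. Its remaining entries change at step $k+1$ only if $j\in B_{k+1}$. With $\xi=\xi^{j,k}$, define

$$Z_{jk}=G_{k+1}^\xi(M_{k+1}(j))-\phi_k*G_{k+1}^\xi(M_k(j)).$$

By (17),

$$\Delta\big(H_k(M_k(j)-\xi_k)-\theta\big)\le G_k^\xi(M_k(j))-G_{k+1}^\xi(M_{k+1}(j))+Z_{jk}.$$

Sum over $k$ and $j$. The potentials telescope except at changes of plan. By Lemma 3, the initial term and each change contribute at most $\Lambda$ for each node. Hence

$$\frac\Delta p\sum_{k<K}\sum_j\Big(H_k\big(M_k(j)-\xi_k^{j,k}\big)-\theta\Big)\le\Lambda(W+1)+\frac1p\sum_{k<K}\sum_jZ_{jk}. \tag{21}$$

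Given $\mathcal F_{\tau_k}$, the variables $Z_{1k},\dots,Z_{pk}$ are independent, centred and bounded by $\Lambda$ in absolute value. By the Azuma–Hoeffding inequality, the last term of (21) exceeds $\epsilon$ with probability at most $\exp(-\epsilon^2p/(2K\Lambda^2))$. There are at most $N^{K^2}=e^{o(p)}$ arrays. So, with probability tending to one, that term is at most $\epsilon$ for all arrays simultaneously.

On the event $\sigma_T>\tau_K$, choose the array with $\omega_{l,I_{lk}}=[w_{lk}]$. By (20), $\xi_k^{j,k}=[w_k(j)]$. Combining (15), (19) and (21) gives

$$L\big(\Lambda/\gamma-(C+1)\epsilon\big)\le\Lambda(W+1)+\epsilon+o(1).$$

For small $\epsilon$ this contradicts $L>\gamma(W+1)$. This proves (14) and the theorem. □

### Proof of Theorem 2

The number of rounds is now bounded. We use (10), in which $g_1,g_2,\dots$ are independent standard Gaussian vectors. For $m=1$ the two rules coincide, so we assume $m\ge2$ for the greedy rule.

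*Step 1: the limiting recursion.* Put $\bar u_1=b$, $\bar s_1^2=c$ and $y_1=\bar s_1g_1$. For $t\ge2$, define

$$\bar u_t=y_{t-1}1_{\bar A_t},\qquad \bar s_t^2=c\lim_{p\to\infty}E\|\bar u_t\|^2/p,\qquad y_t=y_{t-1}-\bar u_t+\bar s_tg_t.$$

For the cyclic rule, $\bar A_t=A_t$. For the greedy rule, $\bar A_t$ consists of the nodes $j$ at which $|y_{t-1}(j)|$ exceeds the $(1-1/m)$-quantile of its distribution.

The coordinates of this system are independent. They are identically distributed for the greedy rule, and identically distributed within blocks for the cyclic rule. Each $y_t(j)$ has a positive continuous density and finite moments, and each $\bar s_t$ is positive.

We show by induction that

$$\|u_t-\bar u_t\|+\|r_t-y_t\|=o(\sqrt p),\qquad s_t=\bar s_t+o(1). \tag{22}$$

The case $t=1$ follows from (10). Suppose that (22) holds before round $t$.

For the greedy rule, the empirical $(1-1/m)$-quantile of $|r_{t-1}|$ converges to the threshold that defines $\bar A_t$. So $A_t$ and $\bar A_t$ differ in $o(p)$ nodes. By uniform integrability, $\|u_t-\bar u_t\|=o(\sqrt p)$. For the cyclic rule this bound is immediate.

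Let $2\le l<t$. If $j\in\bar A_l$, coordinate $j$ is reset to zero in round $l$. On this event, $\bar u_t(j)$ is an odd function of $g_l(j),\dots,g_{t-1}(j)$, and these are independent of the past. Thus $E[\bar u_l(j)\bar u_t(j)]=0$, and $\bar u_l'\bar u_t=o(p)$ by the law of large numbers. Also, $b'\bar u_t$ is centred with variance $O(p)$.

The Gram matrix of $u_1,\dots,u_t$, divided by $p$, therefore tends to a positive diagonal matrix. Hence $\|P_{t-1}u_t-u_t\|=o(\sqrt p)$. Since $r_{t-1}\perp\mathcal U_{t-1}$ and $u_t'r_{t-1}=\|u_t\|^2$, we obtain $\|\alpha_tv_t-u_t\|=o(\sqrt p)$ and $s_t=\bar s_t+o(1)$. Finally, $E\|g_t-P_tg_t\|^2\le t$. Now (10) gives (22).

Put $\bar\sigma_t=\sum_{l\le t}\bar s_l^2$. By Lemmas 1 and 2,

$$\mathcal E(x_t)\to\bar R_t:=\lim_{p\to\infty}E\|y_t\|^2/p=1-h\bar\sigma_t. \tag{23}$$

*Step 2: the cyclic rule.* Set $\bar\sigma_t=0$ and $\bar R_t=1$ for $t\le0$. The variances of $y_t$ on the $m$ blocks are $\bar\sigma_t-\bar\sigma_{t-i}$ for $i=1,\dots,m$. By (23),

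$$\bar R_t=\frac cm\sum_{i=1}^m\bar R_{t-i}\qquad(t\ge1).$$

For $m=1$ this gives statement 1. If $\gamma'<\gamma_{\rm fix}$, then $\frac cm\sum_{i=1}^me^{\gamma'i/m}\le1$ for large $m$. Induction gives $\bar R_t\le e^{-\gamma't/m}$, which proves statement 2.

*Step 3: the greedy rule.* Choose $a'$ with $F(a')=\gamma'$, and put $c'=\gamma'/a'^2$. Then $c'>c$. Take $m$ so large that $\Delta=\gamma'/m$ satisfies $ce^\Delta\le c'$.

Let $Y$ follow $dY=\frac12Y\,ds+dB$ and be reset to zero whenever it reaches $\pm a'$. By (8), the length $\tau$ of a cycle satisfies

$$E\tau=\gamma',\qquad E\int_0^\tau(1+Y^2)\,ds=a'^2.$$

Take the stationary version of this regenerative process. It has $1+EY_0^2=1/c'$, and its expected number of resets in $(0,\Delta]$ is $\Delta/\gamma'=1/m$.

We compare $Y$ with a single coordinate of the limiting recursion. Put $\zeta_0=0$ and $\zeta_t=y_t-\bar u_{t+1}$ for $t\ge1$. Let $\bar e_t=\bar R_t/h$ and $e_t=e^{-t\Delta}/h$. Write $N_v$ for an independent $N(0,v)$ variable. By (23), $y_{t+1}$ has the law of $\zeta_t+N_{\bar e_t-\bar e_{t+1}}$. We claim that

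$$\bar e_t\le e_t,\qquad |\zeta_t|\ \text{ is stochastically at most }\ \big|\sqrt{e_t}\,Y_0+N_{e_t-\bar e_t}\big|. \tag{24}$$

This holds for $t=0$. Assume it for $t$. Taking second moments gives

$$h\bar e_{t+1}=E\zeta_t^2+\bar e_t-\bar e_{t+1}\le e_t/c'-\bar e_{t+1}.$$

Hence $\bar e_{t+1}\le(c/c')e_t\le e_{t+1}$.

The probability $\Pr\{|x+N_v|>z\}$ increases with $|x|$. So $|y_{t+1}|$ is stochastically at most $|\sqrt{e_t}\,Y_0+N_{e_t-\bar e_{t+1}}|$. If $Y$ has no reset in $(0,\Delta]$, then

$$\sqrt{e_{t+1}}\,Y_\Delta=\sqrt{e_t}\,Y_0+\sqrt{e_t}\int_0^\Delta e^{-s/2}\,dB.$$

The last term is $N(0,e_t-e_{t+1})$ and independent of $Y_0$, and a reset has probability at most $1/m$. By stationarity, for $z\ge0$,

$$\Pr\{|y_{t+1}|>z\}\le\Pr\big\{\big|\sqrt{e_{t+1}}\,Y_0+N_{e_{t+1}-\bar e_{t+1}}\big|>z\big\}+1/m.$$

The greedy rule gives

$$\Pr\{|\zeta_{t+1}|>z\}=\big(\Pr\{|y_{t+1}|>z\}-1/m\big)_+.$$

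This proves (24) for $t+1$. Thus $\bar R_t\le e^{-\gamma't/m}$, which proves statement 3.

*Step 4: the local recursion.* Return to the cyclic rule and put $f_l=x_l-x_{l-1}$. With probability tending to one, $f_1,\dots,f_t$ form an $S$-orthogonal basis of $\mathcal U_t$. By (9) and (22),

$$f_l'Sf_l=\mu'(\Sigma_{l-1}-\Sigma_l)\mu=ns_l^2=p\bar s_l^2/c+o(p),$$

$$Sf_l=r_{l-1}-r_l=\bar u_l-\bar s_lg_l+o(\sqrt p),$$

where vector errors are measured in Euclidean norm. For $t\ge2$,

$$\bar u_t=\sum_{l=\max(1,t-m)}^{t-1}\bar s_lg_l1_{A_t}.$$

The coefficient of $f_l$ in $u_t$ is $u_t'Sf_l/f_l'Sf_l$. It tends to $1$ for $l=t$, to $-c/m$ for $t-m\le l<t$, and to $0$ otherwise.

The iterates of Algorithm 1 therefore satisfy (5) up to errors $o(\sqrt p)$. Since $\|S\|=O(1)$ and the number of rounds is bounded, they stay within $o(\sqrt p)$ of the sequence defined exactly by (5). As $\mu'S\mu/p\to1/(1-c)$, the two errors $\mathcal E$ differ by $o(1)$. □

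### Proof of Theorem 3

Given column $j$ of $X$, the entries $S_{ij}$ with $i\ne j$ are independent $N(0,S_{jj}/n)$ variables. Gaussian and chi-squared tail bounds give

$$\max_j|S_{jj}-1|=o(1),\qquad \rho:=\max_{i\ne j}|S_{ij}|=O\big(\sqrt{\log p/p}\big).$$

For each deterministic set $J$ they also give

$$\max_j\Big|\sum_{i\in J\setminus\{j\}}S_{ij}^2-|J|/n\Big|=o(1).$$

Let $J_{lt}$ be the set of nodes whose last activation before round $t$ was in round $l$. Define deterministic numbers

$$\delta_t=1+\lambda-\sum_{l<t}\frac{|J_{lt}|}{n\delta_l}.$$

Since $1+\lambda>2\sqrt c$, induction gives $\delta_t>(1+\lambda)/2$ for large $p$. A second induction, using (6), shows that $d_i^{(t)}=\delta_t+o(1)$ uniformly in $i$ and that $Q_{ij}=O(\rho^2)$.

Put $\nu_i=\max_{l<t}|\hat\mu_i^{(l)}|$. By induction in (6), the message from $i\in J_{lt}$ at the start of round $t$ is

$$V_{ij}=-S_{ij}\hat\mu_i^{(l)}-\frac{S_{ij}^2}{d_i^{(l)}}\hat\mu_j^{(l-1)}+O(\rho^3)(\nu_i+\nu_j).$$

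Nodes not yet activated have zero means and send zero messages. Summing over $i$ and using $p\rho^3=o(1)$ gives

$$\Big(\sum_{i\ne j}V_{ij}\Big)_{j\le p}=-(S-I)\hat\mu^{(t-1)}-\sum_{l<t}\frac{|J_{lt}|}{n\delta_l}\hat\mu^{(l-1)}+\varrho_t,\qquad\|\varrho_t\|=o(1)\|\nu\|.$$

In the update of the means, drop $\varrho_t$ and replace $d_i^{(t)}$ by $\delta_t$. The resulting sequence $\tilde\mu^{(t)}$ uses $S$ only through the products $S(\tilde\mu^{(t)}-\tilde\mu^{(t-1)})$, and these differences vanish outside $A_t$. It is therefore a broadcast method with the same fixed schedule.

The coefficients, $\|S\|$ and the number of rounds are all bounded. By induction, both sequences have norm $O(\sqrt p)$ and differ by $o(\sqrt p)$. Their errors $\mathcal E$ thus differ by $o(1)$, and Theorem 1 applies. □

### Proof of Theorem 4

The function $\psi(x)=(e^x-1)/x$ is increasing and satisfies $e^{x/2}<\psi(x)<e^x$ for $x>0$. Since $\psi(\gamma_{\rm fix})=1/c=e^{\gamma_{\rm syn}}$, the first pair of inequalities follows.

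Integrating (7) gives $\log(1+a^2)<F(a)<3\log(1+a^2/3)$. With $F(a)=\gamma_{\rm ad}=ca^2$, this reads

$$\psi(\gamma_{\rm ad}/3)<1/c<\psi(\gamma_{\rm ad}),$$

which is the second pair. The asymptotic statements follow from $\psi(x)=1+x/2+O(x^2)$ and $F(a)/a^2=1-a^2/6+O(a^4)$. □
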